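\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\T}{^{\rm T}}
\newcommand{\mT}{^{-\rm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}

\title{\bf Solving semidefinite and second-order conic systems with power-law steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract.} We give an interior-point method, in exact arithmetic, for semidefinite and second-order conic systems. Suppose the central path splits into $P$ pieces, each obeying a power law in some fixed basis up to a factor $\Theta$. Then the number of arithmetic operations is polynomial in the dimensions, $P$, $\Theta$ and $\log\log C$, where $C$ is Renegar's condition number. The method is told neither the bases nor the exponents.

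Started near the central path, the method converges quadratically on every semidefinite program with strictly feasible primal and dual. No strict complementarity or nondegeneracy is needed; the $i$th iteration costs $i^3$ times a polynomial in the order. It also takes no more iterations than any method that moves along straight segments in a wide neighborhood, up to a factor polynomial in the order, logarithmic in the width and doubly logarithmic in the accuracy. We do not bound $P$ and $\Theta$ polynomially in the worst case.
\end{quote}

\section{Introduction}

Interior-point methods guarantee a fixed reduction of the duality gap per iteration, so their complexity bounds are proportional to the logarithm of a condition number. For linear programs with integer data this logarithm is polynomial in the input size. For nonlinear cones it can be exponential, because inequalities such as $x_j\ge x_{j-1}^2$ perform repeated squaring~\cite{PT}. This paper asks when the logarithm can be replaced by a double logarithm.

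Let $K$ be the cone of positive semidefinite matrices of order $n$, or a product of Lorentz cones in $\R^n$. Let $A$ be a linear map from the ambient space of $K$ to $\R^m$. At most one of the systems
\[
 Ax=0,\quad x\in\inte K\qquad{\rm(P)}\qquad\qquad\qquad
 A\T y\in\inte K\qquad{\rm(D)}
\]
has a solution. Let $\rho_P(A)$ be the infimum of the operator norms of the perturbations of $A$ that leave (P) without a solution, and define $\rho_D(A)$ likewise. Renegar's condition number~\cite{Ren95} is
\[
 C(A)=\frac{\|A\|_2}{\max\{\rho_P(A),\rho_D(A)\}}.
\]
For $r$ Lorentz cones, Cucker, Pe\~na and Roshchina~\cite{CPR} solve this pair in $O(\sqrt r\log(rC(A)))$ iterations and bound the precision needed. Here arithmetic is exact, and our concern is the factor $\log C(A)$.

Call an interval of values of $\mu$ a \emph{piece} of the central path if, on that interval,
\[
 X(\mu)\approx a\,\diag(\mu^{\rho_1},\dots,\mu^{\rho_n})\,a\T
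\]
up to a factor $\Theta$, for a fixed matrix $a$ and fixed exponents $\rho_j\in[0,1]$. Our main result, Theorem~\ref{th:main}, is a method that follows a path with $P$ pieces from $\mu=1$ to $\mu=\eps$ in at most
\[
 (2n\Theta)^{O(1)}\,P\,\log\bigl(2+\log(1/\eps)\bigr)
\]
iterations, and never in more than $\lceil\ln(1/\eps)\rceil$. Iteration $i$ takes $(2n)^{O(1)}i^3$ arithmetic operations. The bound does not depend on the exponents, which may be exponentially close to one another. We also prove the following, for programs with strictly feasible primal and dual and a start near the central path.
\begin{itemize}
\item The method converges quadratically on every such program.
\item For each $n$ it takes $O(\log\log(1/\eps))$ iterations, with a constant independent of the data.
\item If some trajectory in a wide neighborhood of the central path reaches $\eps$ with $s$ straight segments, the method takes at most $s$ iterations times a factor polynomial in $n$, logarithmic in the width, and doubly logarithmic in $1/\eps$.
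\end{itemize}
For (P)--(D) it suffices to take $1/\eps=20n^2C(A)$. For integer data, strict feasibility is therefore decided exactly, even on ill-posed inputs, with a number of arithmetic operations polynomial in the input size, $P$ and $\Theta$.

This falls short of a polynomial bound for exact semidefinite feasibility. We prove no polynomial bound on $P$ and $\Theta$, and the linear programs of~\cite{ABGJ} indicate that there is none. Nor do we reduce the number of digits on which the operations act.

The closest earlier work is that of Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADLNV}, which builds on Vavasis and Ye~\cite{VY}. They prove the third statement above for linear programming, with no dependence on $\eps$. In that setting the basis $a$ is known and the exponents are $0$ and $1$. In semidefinite programming the exponents can be fractional, and the basis must be found to a precision that depends on the step.

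The classical superlinear methods for semidefinite programming assume strict complementarity~\cite{KSS,LSZ,PS}. For linear complementarity problems this assumption can be removed by using $\sqrt\mu$ as the parameter~\cite{SWM}. Mohammad-Nezhad, Sampourmahani and Terlaky~\cite{MST} recently obtained superlinear semidefinite methods from a reparametrization by a ramification index. Our method does not use that index. The iterative refinement scheme of~\cite{MAST} converges quadratically, but calls a semidefinite solver in every round. Quantifier elimination gives bounds that are doubly logarithmic or free of the condition number, at a cost exponential in the dimension~\cite{PK,Ren92}. In the Turing model, Meiburg~\cite{Mei} places exact semidefinite feasibility in the counting hierarchy.

Our step rests on one observation. During most of a long piece, the rescaled data are almost invariant under a one-parameter group of congruences. Least squares gives a rough generator of this group, Newton's method supplies the missing digits of its eigenvectors, and repeated squaring moves along it. Several ingredients are borrowed. The corrector is a variant of Permenter's~\cite{Per}. The count of nearly invariant stretches uses the monotonicity of double bracket flows~\cite{Bro}. The generator is symmetrized by Sz.-Nagy's averaging device, and the analysis conjugates an equation by an exponential weight, in the manner of Combes and Thomas~\cite{CT}.

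We write $\Sy$ for the symmetric matrices of order $n$ with the trace inner product, $\|\cdot\|$ for Euclidean and Frobenius norms, and $\|\cdot\|_2$ for operator norms. The orthogonal projector onto a subspace $U$ is $\Pi_U$, and $\dist(U,V)=\|\Pi_U-\Pi_V\|_2$. Arithmetic operations are $+,-,\times,\div$ and comparisons. The letter $c$ denotes absolute constants, not always the same.

Section~\ref{s:frames} describes the central path in a moving frame. Section~\ref{s:long} states the theorems, gives the algorithm and analyzes one long step. Section~\ref{s:proofs} proves the theorems.

\section{The central path in a moving frame}\label{s:frames}

Let $L\subseteq\Sy$ be a subspace and put $\PP=X_0+L$, $\DD=S_0+L^\perp$. A primal-dual pair of semidefinite programs amounts to minimizing the gap $\langle X,S\rangle$ over positive semidefinite $X\in\PP$, $S\in\DD$. We assume throughout that $\PP$ and $\DD$ contain positive definite matrices. Then for each $\mu>0$ there is a unique positive definite $X(\mu)\in\PP$ with $S(\mu):=\mu X(\mu)^{-1}\in\DD$. This \emph{central path} is analytic and semialgebraic.

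A \emph{frame} is a pair $(g,\mu)\in GL_n(\R)\times\R_{>0}$. It rescales $\PP$ and $\DD$ to $g^{-1}\PP g\mT$ and $\mu^{-1}g\T\DD g$. These are translates of $L_g:=g^{-1}Lg\mT$ and $L_g^\perp$. So there is a unique $d=d(g,\mu)\in\Sy$ with $I+d$ in the first and $I-d$ in the second. For any points $X$ and $S$ of the two rescaled spaces,
\begin{equation}\label{eq:d}
 d=\Pi_{L_g^\perp}(X-I)-\Pi_{L_g}(S-I).
\end{equation}

\begin{definition}
A frame is \emph{centered} if $\|d(g,\mu)\|\le1/10$. It is \emph{$\Theta$-close} if $\Theta^{-1}X(\mu)\preceq gg\T\preceq\Theta X(\mu)$.
\end{definition}

A centered frame yields the strictly feasible pair
\begin{equation}\label{eq:pair}
 X=g(I+d)g\T,\qquad S=\mu g\mT(I-d)g^{-1},\qquad
 \langle X,S\rangle=(n-\|d\|^2)\mu .
\end{equation}
The \emph{corrector at $\mu'$} consists of $200n^2$ updates $g\leftarrow g\bigl(I+\frac1{40n}d(g,\mu')\bigr)$.

\begin{lemma}\label{lem:corr}
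{\rm(a)} If $\|d(g,\mu)\|\le1/5$, then $(g,\mu)$ is $2$-close.

{\rm(b)} If $(g,\mu)$ is $2$-close and $\mu/3\le\mu'\le\mu$, then the corrector at $\mu'$ returns a centered frame.
\end{lemma}

We now collect the data in one subspace. Let $W=\Sy\oplus\Sy\oplus\R\oplus\R^{n\times n}$ and
\[
 M=\{(X,S,\xi,Z)\in W:\ X\in\xi X_0+L,\ S\in\xi S_0+L^\perp,\ Z\text{ lower triangular}\}.
\]
The last component serves to exclude rotational symmetries. Frames act on $W$ by the representation
\[
 \pi(g,\mu)(X,S,\xi,Z)=(gXg\T,\ \mu g\mT Sg^{-1},\ \xi,\ gZ).
\]
The rescaled data are $M(g,\mu):=\pi(g,\mu)^{-1}M$. Write $\pi(g)=\pi(g,1)$. Its derivative at $I$ is
\[
 \dot\pi(B)(X,S,\xi,Z)=(BX+XB\T,\ -B\T S-SB,\ 0,\ BZ).
\]
Let $E$ be the projector onto the second summand of $W$, and put $\wh B=\dot\pi(B)-E$. Then
\[
 \pi(e^{sB},e^{-s})=e^{s\wh B},
\]
and $\wh B$ is self-adjoint when $B$ is symmetric.

The next lemma says that, near the central path, no congruence close to the identity preserves the data at fixed $\mu$. It also says that centrality can be read from $M(g,\mu)$.

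\begin{lemma}\label{lem:rigid}
{\rm(a)} If $(g,\mu)$ is $\Theta$-close and $U=M(g,\mu)$, then for all $B\in\R^{n\times n}$
\[
 \|B\|\le(2n\Theta)^c\,\|(I-\Pi_U)\dot\pi(B)\Pi_U\|.
\]

{\rm(b)} If $(g,\mu)$ is centered and $\dist(M(g',\mu'),M(g,\mu))\le1/(1000n)$, then $(g',\mu')$ is $2$-close.
\end{lemma}

Along a power law the rescaled data follow a flow $U_s=e^{-s\mathsf R}U$ with $\mathsf R$ self-adjoint. Call an interval \emph{$\delta$-quiet} if $\dist(U_s,U_{s'})\le\delta$ for all $s,s'$ in it. Intervals may be unbounded.

\begin{lemma}\label{lem:quiet}
Let $\mathsf R$ be self-adjoint on a Euclidean space of dimension $N$, let $U$ be a subspace, and let $0<\delta\le1/10$.

{\rm(a)} The real line is a union of at most $\lceil2N^3/\delta^2\rceil$ intervals that are $\delta$-quiet.

{\rm(b)} Let $q\ge1$ be an integer, and suppose the eigenvalues of $\mathsf R$ lie in $[-1,0]\cap\frac1{2q}\mathbb Z$. Then the real line is a union of at most $2qN+1$ intervals that are $\delta$-quiet and at most $2qN$ intervals of length $4q\ln(8qN/\delta)$.

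{\rm(c)} If $[-t,t]$ is $\delta$-quiet, then $\|\mathsf R\Pi_U-\Pi_U\mathsf R\|\le c\sqrt N\,\delta/t$.
\end{lemma}

We record some elementary facts in \S\ref{ss:facts} and prove the three lemmas in \S\ref{ss:pf12} and \S\ref{ss:pf3}.

\subsection{Some elementary relations}\label{ss:facts}

For $X,X'\in\PP$ and $S,S'\in\DD$ we have $\langle X-X',S-S'\rangle=0$. At two central points this reads
\begin{equation}\label{eq:two}
 \mu\tr\bigl(X(\mu)^{-1}X(\mu')\bigr)+\mu'\tr\bigl(X(\mu')^{-1}X(\mu)\bigr)=n(\mu+\mu').
\end{equation}
In particular,
\begin{equation}\label{eq:mono}
 \frac{\mu'}{2n\mu}\,X(\mu)\preceq X(\mu')\preceq2n\,X(\mu)\qquad(\mu'\le\mu).
\end{equation}

For subspaces of equal dimension, $\dist(U,V)$ is the largest distance to $V$ from a unit vector of $U$. Hence, if $T$ is invertible, $\chi=\|T\|_2\|T^{-1}\|_2$, and $Y$ is any operator, then
\begin{equation}\label{eq:transfer}
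\begin{aligned}
 \dist(TU,TV)&\le\chi\dist(U,V),\\
 \|(I-\Pi_{TU})TYT^{-1}\Pi_{TU}\|_2&\le\chi\,\|(I-\Pi_U)Y\Pi_U\|_2 .
\end{aligned}
\end{equation}

Let $\Pr(V_1,V_2)$ be the projector onto $V_1$ along $V_2^\perp$. For self-adjoint $\mathsf R$, comparing images and kernels gives
\begin{equation}\label{eq:conj}
 e^{-s\mathsf R}\,\Pi_V\,e^{s\mathsf R}=\Pr(e^{-s\mathsf R}V,\ e^{s\mathsf R}V).
\end{equation}
Suppose $Y_1,Y_2$ vanish on $V^\perp$ and $\|Y_j-\Pi_V\|_2\le1/5$. In the same way,
\begin{equation}\label{eq:pr}
 \Pr(Y_1V,Y_2V)=Y_1\,(Y_2\T Y_1+I-\Pi_V)^{-1}\,Y_2\T ,
\end{equation}
and the operator being inverted is within $1/2$ of $I$.

\subsection{Proofs of Lemmas \ref{lem:corr} and \ref{lem:rigid}}\label{ss:pf12}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
For a frame $(g,\mu)$ put $Y=g^{-1}X(\mu)g\mT$ and $h=\tr(Y+Y^{-1})-2n$. Expanding $\langle Y-I-d,\,Y^{-1}-I+d\rangle=0$ gives
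\begin{equation}\label{eq:div}
 \langle d,Y-Y^{-1}\rangle=h+\|d\|^2 .
\end{equation}
In terms of eigenvalues one sees that $\|Y-Y^{-1}\|^2\le h^2+4h$. Therefore
\begin{equation}\label{eq:dh}
 \|d\|^2\le h^2+4h,\qquad h\le\|d\|(h+2).
\end{equation}
If $\|d\|\le1/5$, then $h\le1/2$, so the eigenvalues of $Y$ lie in $[1/2,2]$. This proves (a).

For (b), let $Y,h,d$ refer to $(g,\mu')$. By~\eqref{eq:two}, initially $h+2n\le8n$. Put $\eta=1/(40n)$, so that $\eta\|d\|\le1/5$. We use $(1+x)^{-2}\le1-2x+5x^2$ for $|x|\le1/4$, together with~\eqref{eq:div} and $\|Y+Y^{-1}\|_2\le h+2$. They show that one update replaces $h$ by at most
\[
 h-2\eta(h+\|d\|^2)+5\eta^2(h+2)\|d\|^2\le(1-2\eta)h .
\]
After $200n^2$ updates, $h\le8ne^{-10n}\le1/500$. Then $\|d\|\le1/10$ by~\eqref{eq:dh}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
(a) By~\eqref{eq:transfer} it suffices to treat the case where $g$ is the lower triangular Cholesky factor of $X(\mu)$. Then $U$ has the same description as $M$, with $X_0=S_0=I$ and $L_g$ in place of $L$. It contains $(I,I,1,I)$, which $\dot\pi(B)$ maps to $(Y,-Y,0,B)$ with $Y=B+B\T$. Let $r$ be the distance from this image to $U$, and let $B_+$ be the strictly upper triangular part of $B$. For some $\xi$,
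\[
 r^2=\|\Pi_{L_g^\perp}(Y-\xi I)\|^2+\|\Pi_{L_g}(Y+\xi I)\|^2+\xi^2+\|B_+\|^2 .
\]
Hence $\|Y\|\le(1+\sqrt n)r$ and $\|B\|\le\|Y\|+2\|B_+\|\le4\sqrt n\,r$. The claim follows.

(b) The vector $(I+d,I-d,1,0)\in M(g,\mu)$ has norm at most $2\sqrt n$. So it is within $1/(500\sqrt n)$ of some $(X,S,\xi,Z)\in M(g',\mu')$. The matrices $X/\xi$ and $S/\xi$ lie in the spaces rescaled by $(g',\mu')$, and both are within $0.11$ of $I$. By~\eqref{eq:d}, $\|d(g',\mu')\|\le0.11\sqrt2<1/5$. Now apply Lemma~\ref{lem:corr}(a).
\end{proof}

\subsection{Proof of Lemma \ref{lem:quiet}}\label{ss:pf3}

Choose orthonormal coordinates with $\mathsf R=\diag(r_1,\dots,r_N)$ and $r_1\ge\dots\ge r_N$.

(a) The projector $\Pi$ onto $U_s$ satisfies $\dot\Pi=-(I-\Pi)\mathsf R\Pi-\Pi\mathsf R(I-\Pi)$. So for $J=\diag(p_1,\dots,p_N)$ with $p_1\ge\dots\ge p_N$,
\begin{equation}\label{eq:bracket}
 \frac d{ds}\tr(J\Pi)=-\sum_{i,j}(p_i-p_j)(r_i-r_j)\Pi_{ij}^2\le0 .
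\end{equation}
Let $J_k$ project onto the first $k$ coordinates, and put $\Psi(V)=\sum_{k<N}\tr(J_k\Pi_V)\in[0,N^2]$.

First consider $V'=e^{-\alpha J_k}V$ with $\alpha\ge0$. Take an orthonormal basis of $V$ that diagonalizes the compression of $J_k$ to $V$. Its members can be written $\cos\theta_i\,x_i+\sin\theta_i\,y_i$, where $\theta_i\in[0,\pi/2]$, $x_i\in\operatorname{im}J_k$ and $y_i\in\ker J_k$. The $x_i,y_i$ with nonzero coefficients are orthonormal. Passing to $V'$ replaces each $\theta_i$ by some $\theta_i'\in[\theta_i,\pi/2]$. Thus
\[
 \|\Pi_V-\Pi_{V'}\|^2=2\sum_i\sin^2(\theta_i'-\theta_i)
 \le2\sum_i(\cos^2\theta_i-\cos^2\theta_i')=2\tr J_k(\Pi_V-\Pi_{V'}).
\]
By~\eqref{eq:bracket}, applied to the flow of $J_k$, no other term of $\Psi$ increases. So $\|\Pi_V-\Pi_{V'}\|^2\le2(\Psi(V)-\Psi(V'))$.

For $s\le s'$, the operator $e^{-(s'-s)\mathsf R}$ is a scalar times a product of $N-1$ such factors. By Cauchy--Schwarz,
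\[
 \dist(U_s,U_{s'})^2\le2N\bigl(\Psi(U_s)-\Psi(U_{s'})\bigr).
\]
Cut $[0,N^2]$ into intervals of length at most $\delta^2/(2N)$. Their preimages under the monotone function $s\mapsto\Psi(U_s)$ are the required intervals.

(b) Let $\omega$ be the exterior product of a basis of $U$. The corresponding product for $U_s$ is $\sum_je^{-sw_j}\omega_j$. Here the $\omega_j$ are orthogonal, and the $w_j$ are distinct elements of $[-N,0]\cap\frac1{2q}\mathbb Z$. The function $\max_j(\ln\|\omega_j\|-sw_j)$ has at most $2qN$ breakpoints. Remove an interval of radius $2q\ln(8qN/\delta)$ around each.

On each remaining interval one term exceeds every other in norm by a factor of at least $8qN/\delta$. So the normalized product stays within $\delta/2$ of a fixed vector. The distance between two subspaces is at most the distance between their normalized exterior products, and the claim follows.

(c) Write $\Pi=\Pi_U$. Use~\eqref{eq:conj} and~\eqref{eq:pr} with $Y_1=\Pi_{U_t}\Pi$ and $Y_2=\Pi_{U_{-t}}\Pi$. This gives $\|e^{-t\mathsf R}\Pi e^{t\mathsf R}-\Pi\|_2\le c\delta$. One of the entries $(i,j)$, $(j,i)$ of this difference has modulus $(e^{t|r_i-r_j|}-1)|\Pi_{ij}|\ge t|r_i-r_j|\,|\Pi_{ij}|$. Summing squares proves (c). \qed

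\section{Long steps}\label{s:long}

\subsection{The algorithm}

\begin{definition}
Let $\Theta\ge1$. An interval of values of $\mu$ is a \emph{$\Theta$-piece} if there are $a\in GL_n(\R)$ and $\rho\in[0,1]^n$ such that, on the interval,
\[
 \Theta^{-1}X(\mu)\preceq a\,\diag(\mu^{\rho_1},\dots,\mu^{\rho_n})\,a\T\preceq\Theta X(\mu).
\]
Let $P_\Theta(\eps)$ be the least number of $\Theta$-pieces covering $[\eps,1]$. For an integer $q\ge1$, define $P_{\Theta,q}(\eps)$ in the same way, allowing only exponents in $\frac1q\mathbb Z$. Put $\ell(\eps)=\log_2(2+\ln(1/\eps))$.
\end{definition}

The input of Algorithm PL below is the pair $\PP,\DD$ and a centered frame. By scaling $\DD$ we may assume that this frame has $\mu=1$. The following three theorems are proved in Section~\ref{s:proofs}.

\begin{theorem}\label{th:main}
Started at a centered frame $(g_1,1)$, Algorithm PL produces centered frames $(g_i,\mu_i)$. Iteration $i$ takes at most $(2n)^ci^3$ arithmetic operations. For $0<\eps<1$, let $\mathcal I(\eps)$ be the number of iterations performed until $\mu\le\eps$. For all $\Theta\ge1$ and all integers $q\ge1$:

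{\rm(i)} $\mathcal I(\eps)\le\lceil\ln(1/\eps)\rceil$;

{\rm(ii)} $\mathcal I(\eps)\le(2n\Theta)^c\,P_\Theta(\eps)\,\ell(\eps)$;

{\rm(iii)} $\mathcal I(\eps)\le(2nq)^c\,P_{\Theta,q}(\eps)\,(\ell(\eps)+\ln\Theta)$.
\end{theorem}

For $\Gamma\ge1$, the \emph{wide neighborhood} $\mathcal N(\Gamma)$ consists of the positive definite pairs $(X,S)\in\PP\times\DD$ with $\lambda_{\min}(XS)\ge\langle X,S\rangle/(n\Gamma)$.

\begin{theorem}\label{th:cons}
Let Algorithm PL be started at a centered frame $(g_1,1)$.

{\rm(a)} There is a constant $\Upsilon$, depending on the input, with $\mu_{i+1}\le\Upsilon\mu_i^2$ for all $i$.

{\rm(b)} There is a number $f(n)$, depending only on $n$, with $\mathcal I(\eps)\le f(n)\,\ell(\eps)$ for all inputs and all $\eps$.

{\rm(c)} Suppose a polygonal path with $s$ segments lies in $\mathcal N(\Gamma)$ and leads from a gap of at least $n$ to a gap of at most $n\eps$. Then $\mathcal I(\eps)\le(2n)^c\,s\,(\ell(\eps)+\ln\Gamma)$.
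\end{theorem}

\begin{theorem}\label{th:feas}
With polynomially many arithmetic operations one can either solve {\rm(P)}, or construct from $A$ a pair $\PP,\DD$ of order $n$ for which $(I,1)$ is centered. This pair has the following properties.

{\rm(a)} If $C(A)<\infty$, every centered frame with $\mu\le\eps:=1/(20n^2C(A))$ yields a solution of {\rm(P)} or {\rm(D)}.

{\rm(b)} If $A$ has integer entries and total bit size $\mathcal L\ge2$, every centered frame with $\mu\le\eps:=2^{-2^{\mathcal L^c}}$ yields a solution of {\rm(P)} or {\rm(D)}, or shows that neither has one.

\noindent Hence the total number of arithmetic operations is polynomial in $m$, $n$, $\log\log(4C(A))$, $\Theta$, $P_\Theta(\eps)$ in case {\rm(a)}, and in $\mathcal L$, $\Theta$, $P_\Theta(\eps)$ in case {\rm(b)}.
\end{theorem}

The algorithm is built on a procedure that attempts to multiply $\mu$ by $e^{-t}$. Its parameters $t$ and $b$ are positive integers, and $b$ acts as a number of guard digits.

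\begin{quote}
{\bf Procedure Trial}$(g,\mu,t,b)$
\begin{description}
\item[(a)] Let $U=M(g,\mu)$. Let $H_1$ minimize $\|(I-\Pi_U)\wh B\,\Pi_U\|$ over $B\in\R^{n\times n}$.
\item[(b)] Let $k$ be the least power of two with $k\ge2^bt$. Compute
\[
 \Omega=(I-{\rm i}H_1)^{-1}(I+{\rm i}H_1),\qquad
 p={\rm Re}\,\frac1k\sum_{j<k}\Omega^j(\Omega^j)^* .
\]
Factor $p=z_0\Delta z_0\T$ with $z_0$ unit lower triangular and $\Delta$ diagonal. Approximate the entries of $\Delta^{1/2}$ to within $1/k$ by bisection on $[0,2^b]$, obtaining $\Delta'$. Put $z=z_0\Delta'$.
\item[(c)] Let $H$ be the symmetric part of $z^{-1}H_1z$, and let $V=M(gz,\mu)$. With ${\rm ad}(Y)=\wh HY-Y\wh H$, compute
\[
 Q=\bigl({\rm id}-\tfrac1{36}{\rm ad}^2\bigr)^{36t^2}(\Pi_V).
\]
\item[(d)] Starting from $I$, apply $\lceil\log_2(4t+b)\rceil$ Newton steps to
\begin{equation}\label{eq:F}
 F(u):=\dot\pi^*\bigl((I-Q)\,\Pi_{\pi(u)V}\,Q\bigr)=0,\qquad u\in\R^{n\times n}.
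\end{equation}
Here $\dot\pi^*$ is the adjoint of $B\mapsto\dot\pi(B)$. Call the result $\tilde u$.
\item[(e)] Put $g^+=g\,z\,\tilde u^{-1}(I+H/k)^{kt}z^{-1}$ and $\mu^+=(1-1/k)^{kt}\mu$.
\item[(f)] Apply the corrector at $\mu^+$ to $g^+$. The trial \emph{succeeds} if the resulting frame is centered. It fails otherwise, or if some step was undefined.
\end{description}
\end{quote}

\begin{quote}
{\bf Algorithm PL.} For $i=1,2,\dots$ do the following.
\begin{description}
\item[(i)] Apply the corrector at $\mu_i/3$ to $g_i$.
\item[(ii)] For each $b=1,\dots,i$, find by bisection an integer $t\in[0,4^i]$ such that Trial$(g_i,\mu_i,\cdot,b)$ succeeds at $t$ and fails at $t+1$. Count $0$ as a success and $4^i+1$ as a failure.
\item[(iii)] Among the centered frames found in (i) and (ii), let $(g_{i+1},\mu_{i+1})$ be one with the least $\mu$.
\end{description}
\end{quote}

Step (a) is a linear least-squares problem. Powers are computed by repeated squaring. The averages in (b) satisfy $p_{2j}=\frac12(p_j+\Omega^jp_j(\Omega^j)^*)$ before the real part is taken. The map $F$ and its Jacobian are evaluated by linear algebra in $W$. So a trial takes $(2n)^c(b+\log_2t)$ operations. Since $t/k\le1/2$, we also have
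\begin{equation}\label{eq:mu}
 e^{-t-1/2}\mu\le\mu^+\le e^{-t}\mu .
\end{equation}

\begin{remark}\label{rem:ex}
Here is an example with one piece and exponentially close exponents. Minimize $x_k$ subject to
\[
 \begin{pmatrix}1&x_{j-1}\\x_{j-1}&x_j\end{pmatrix}\succeq0\qquad(j=1,\dots,k),
\]
after any congruence of the block diagonal matrix of order $n=2k$. On the central path $x_0=0$ and $x_j(\mu)=x_j(1)\mu^{2^{j-k}}$. The ratios $\alpha_j=x_j/(x_j-x_{j-1}^2)$ satisfy $\alpha_1=1$ and $\alpha_{j+1}=1+\alpha_j/2$. Hence $x_{j-1}^2\le x_j/2$, so $P_4(\eps)=1$ and $\mathcal I(\eps)\le(2n)^c\ell(\eps)$.

Straight segments do much worse. Since $x_{k-1}$ is proportional to $\sqrt\mu$, inequality~\eqref{eq:wide} below, used at the geometric mean of the end values of $\mu$, shows that a segment in $\mathcal N(\Gamma)$ reduces $\mu$ by a factor of at most $(8n^2\Gamma)^4$.
\end{remark}

\begin{remark}
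On families where $\Theta$ and $P_\Theta(\eps)$ are polynomial in $\mathcal L$, Theorem~\ref{th:feas}(b) reduces strict feasibility in polynomial time to the problem PosSLP of~\cite{ABKM}.
\end{remark}

\subsection{Analysis of the Newton system}

A step of length $t$ may magnify an error in the eigenvectors of $H$ by a factor exponential in $t$. The next lemma shows that the root of~\eqref{eq:F} has the accuracy required. Its tolerance $\beta$ does not depend on $t$.

\begin{lemma}\label{lem:shadow}
There is an absolute constant $c_1$ with the following property. Let $V\subseteq W$ be a subspace, let $\Pi=\Pi_V$, and suppose that $\kappa\ge1$ satisfies
\[
 \|B\|\le\kappa\,\|(I-\Pi)\dot\pi(B)\Pi\|\qquad\text{for all }B.
\]
Put $\Lambda=(2n)^{c_1}\kappa^2$ and let $0<\beta\le1/(16\Lambda^2)$. Let $H\in\Sy$, and let $Q$ be an operator on $W$. Let $\gamma_s\in GL_n(\R)$ be continuous in $s$, with $\gamma_0=I$, and put $V_s=\pi(\gamma_s,e^{-s})^{-1}V$. Assume that
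\[
 \|e^{-s\wh H}Qe^{s\wh H}-\Pi\|_2\le\beta,\qquad\dist(V_s,V)\le\beta\qquad(|s|\le t).
\]
Then the Newton iterates $u_j$ for~\eqref{eq:F}, with $u_0=I$, converge to a root $u$. Moreover,
\[
 \|u_j-u\|\le2^{-2^j},\qquad\|e^{-sH}u\,\gamma_s-I\|\le2\Lambda\beta\quad(|s|\le t).
\]
\end{lemma}

\begin{proof}
Let $D(B)=(I-\Pi)\dot\pi(B)\Pi$. Then $\|(D^*D)^{-1}\|_2\le\kappa^2$. For matrices $v_1,v_2$ and operators $R,\Pi_1,\Pi_2$ on $W$, put $Y_j=\pi(v_j)\Pi_j\Pi$ and
\[
 \mathcal F(v_1,v_2;R,\Pi_1,\Pi_2)=\dot\pi^*\bigl((I-R)\,Y_1(Y_2\T Y_1+I-\Pi)^{-1}Y_2\T\,R\bigr).
\]
This map is analytic when each argument lies within an absolute constant $r_0$, in operator norm, of the base point $(I,I;\Pi,\Pi,\Pi)$. Its first and second derivatives are bounded there by $(2n)^c$.

At the base point $(I-R)Y_1=0$. So $\mathcal F$ vanishes there, its derivative in $v_2$ is zero, and its derivative in $v_1$ is $D^*D$. Let $R,\Pi_1,\Pi_2$ be within $\beta$ of $\Pi$. For a suitable $\nu=(2n)^{c_1}\ge1/r_0$, Taylor's formula gives
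\begin{equation}\label{eq:taylor}
 \|\mathcal F-D^*D(v_1-I)\|\le\nu\bigl(\beta+\|v_1-I\|^2+\|v_2-I\|^2\bigr).
\end{equation}

By~\eqref{eq:pr}, $F(u)=\mathcal F(u,u;Q,\Pi,\Pi)$. For $c_1$ large enough we therefore have $\|F(I)\|\le\nu\beta$ and $\|F'(I)-D^*D\|_2\le\nu\beta$, and $F'$ is $\nu$-Lipschitz. It follows that $\|F'(I)^{-1}\|_2\le2\kappa^2$. The first Newton step has length at most $\eta=2\Lambda\beta$, and $h:=2\kappa^2\nu\eta\le1/4$. Kantorovich's theorem~\cite{OR} gives a root $u$ with $\|u_j-u\|\le2^{1-j}(2h)^{2^j-1}\eta$. This proves the first estimate and shows that $\|u-I\|\le1/(4\Lambda)$.

We now conjugate the equation $F(u)=0$. Put $w_s=e^{-sH}u\gamma_s$ and $Q_s=e^{-s\wh H}Qe^{s\wh H}$. Since $\pi$ is a representation,
\[
 e^{-s\wh H}\pi(u)V=\pi(e^{-sH},e^s)\,\pi(u,1)\,\pi(\gamma_s,e^{-s})\,V_s=\pi(w_s)V_s .
\]
By~\eqref{eq:conj},
\[
 e^{-s\wh H}\,\Pi_{\pi(u)V}\,e^{s\wh H}=\Pr\bigl(\pi(w_s)V_s,\ \pi(w_{-s})V_{-s}\bigr).
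\]
Also $\dot\pi(e^{-sH}Be^{sH})=e^{-s\wh H}\dot\pi(B)e^{s\wh H}$. Both conjugations are self-adjoint maps, because $H$ is symmetric. Taking adjoints gives $\dot\pi^*(e^{-s\wh H}Ye^{s\wh H})=e^{-sH}\dot\pi^*(Y)e^{sH}$.

Let $\phi(s)=\max\{\|w_s-I\|,\|w_{-s}-I\|\}$. Whenever $\phi(s)\le1/(4\Lambda)$, these identities give
\[
 \mathcal F(w_s,w_{-s};Q_s,\Pi_{V_s},\Pi_{V_{-s}})=e^{-sH}F(u)e^{sH}=0,
\]
and the same with $-s$ in place of $s$. By~\eqref{eq:taylor},
\[
 \phi(s)\le\Lambda\bigl(\beta+2\phi(s)^2\bigr)\le\Lambda\beta+\phi(s)/2 .
\]
So $\phi(s)\le1/(4\Lambda)$ implies $\phi(s)\le2\Lambda\beta\le1/(8\Lambda)$. The function $\phi$ is continuous and $\phi(0)\le1/(4\Lambda)$. Hence $\phi\le2\Lambda\beta$ on $[0,t]$.
\end{proof}

\subsection{Analysis of a trial}

\begin{lemma}\label{lem:trial}
There is an absolute constant $c_0$ with the following property. Let $(g,\mu)$ be centered and let $(a,\mu)$ be $\Theta$-close. Let $R=-\frac12\diag(\rho)$ with $\rho\in[0,1]^n$, and let $b\ge c_0\log_2(2n\Theta)$. If $[-t,t]$ is $4^{-b}$-quiet for the flow $e^{-s\wh R}M(a,\mu)$, then {\rm Trial}$(g,\mu,t,b)$ succeeds.
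\end{lemma}

\begin{proof}
Write $O^*(x)$ for a quantity of norm at most $(2n\Theta)^cx$, with $c$ independent of $c_0$. We use finitely many such estimates. So for $c_0$ large, every $O^*(2^{-b})$ below is smaller than any fixed negative power of $2n\Theta$ that we need.

Put $v=g^{-1}a$ and $H_0=vRv^{-1}$. Then $v^{\pm1}=O^*(1)$ and $U=\pi(v)M(a,\mu)$. By the hypothesis, Lemma~\ref{lem:quiet}(c) and~\eqref{eq:transfer},
\begin{align}
 \dist(e^{-s\wh H_0}U,U)&=O^*(4^{-b})\qquad(|s|\le t),\label{eq:stay}\\
 (I-\Pi_U)\wh H_0\Pi_U&=O^*(4^{-b}/t).\label{eq:res}
\end{align}

\emph{Step (a).} The minimizer $H_1$ also satisfies~\eqref{eq:res}. Since $\wh H_1-\wh H_0=\dot\pi(H_1-H_0)$, Lemma~\ref{lem:rigid}(a) gives $H_1-H_0=O^*(4^{-b}/t)$.

\emph{Step (b).} The matrix $v^{-1}\Omega v$ is within $O^*(4^{-b}/t)$ of a unitary matrix. Since $k\le2^{b+1}t$, its powers up to the $k$th have singular values $1+O^*(2^{-b})$. So $p\succ0$ and $p^{\pm1}=O^*(1)$. In particular the square roots in (b) lie in $[0,2^b]$. We get $z^{\pm1}=O^*(1)$ and $zz\T=p+O^*(1/k)$.

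Let $\tilde p$ be the average before its real part is taken. The sum telescopes, so $\Omega\tilde p\,\Omega^*-\tilde p=O^*(1/k)$. Multiplying by $I-{\rm i}H_1$ on the left and by its adjoint on the right turns the left side into $2{\rm i}(H_1\tilde p-\tilde pH_1\T)$. Hence $H_1p-pH_1\T=O^*(1/k)$, and
\begin{equation}\label{eq:H}
 H=z^{-1}H_1z+O^*(1/k)=z^{-1}H_0z+O^*(2^{-b}/t).
\end{equation}

\emph{Step (c).} By~\eqref{eq:H} and the Bauer--Fike theorem, the eigenvalues of $H$ are within $O^*(2^{-b})$ of $[-\frac12,0]$. So $\|H\|_2\le1$ and $\|\wh H\|_2\le3$. The map ad is self-adjoint with eigenvalues in $[-6,6]$. Since $V=\pi(z)^{-1}U$, relations \eqref{eq:transfer}, \eqref{eq:res} and~\eqref{eq:H} give ${\rm ad}(\Pi_V)=O^*(2^{-b}/t)$.

Consider the component of $\Pi_V$ with eigenvalue $\lambda$, and put $x=t|\lambda|$. In $Q$ this component is multiplied by a number $\psi$ with $\max\{0,1-x^2\}\le\psi\le e^{-x^2}$. For $|s|\le t$ this implies $|\psi e^{-s\lambda}-1|\le2x$. Therefore
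\[
 \|e^{-s\wh H}Qe^{s\wh H}-\Pi_V\|\le2t\,\|{\rm ad}(\Pi_V)\|=O^*(2^{-b})\qquad(|s|\le t).
\]

\emph{Step (d).} Put $\gamma_s=z^{-1}e^{sH_0}z$. Then $V_s=\pi(z)^{-1}e^{-s\wh H_0}U$ is within $O^*(4^{-b})$ of $V$, by~\eqref{eq:stay}. The frame $(gz,\mu)$ is $O^*(1)$-close. By Lemma~\ref{lem:rigid}(a), Lemma~\ref{lem:shadow} applies with $\kappa=O^*(1)$ and $\beta=O^*(2^{-b})$. It gives $\|\tilde u-u\|\le2^{-4t-b}$. Conjugation by $e^{tH}$ magnifies norms by at most $e^{2t}\le2^{4t}$. Hence
\[
 e^{-tH}\tilde u\,\gamma_t=\bigl(e^{-tH}\tilde uu^{-1}e^{tH}\bigr)\bigl(e^{-tH}u\,\gamma_t\bigr)=I+O^*(2^{-b}).
\]

\emph{Steps (e) and (f).} We have just shown that $\tilde u^{-1}e^{tH}=\gamma_t(I+O^*(2^{-b}))$. Also $(I+H/k)^{kt}=e^{tH}(I+O^*(2^{-b}))$, because $t/k\le2^{-b}$. So
\[
 g^+=g\,e^{tH_0}\bigl(I+O^*(2^{-b})\bigr).
\]
Now $M(ge^{tH_0},e^{-t}\mu)=e^{-t\wh H_0}U$. By~\eqref{eq:stay}, $M(g^+,e^{-t}\mu)$ is within $O^*(2^{-b})$ of $U$. Lemma~\ref{lem:rigid}(b) shows that $(g^+,e^{-t}\mu)$ is $2$-close. By~\eqref{eq:mu} and Lemma~\ref{lem:corr}(b), the corrector returns a centered frame.
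\end{proof}

\section{Proofs of the main results}\label{s:proofs}

We use the time $\tau=\ln(1/\mu)$ and write $\tau_i=\ln(1/\mu_i)$.

\subsection{Proof of Theorem \ref{th:main}}

By Lemma~\ref{lem:corr}, step (i) of the algorithm always gives a centered frame. So $\tau_{i+1}\ge\tau_i+1$, which proves (i). Iteration $i$ performs $O(i^2)$ trials, each of cost $(2n)^ci$. By~\eqref{eq:mu}, $\tau_{i+1}\le\tau_i+4^i+\frac12$, so $\tau_i\le4^i$.

Fix $b=\lceil c_0\log_2(2n\Theta)\rceil$ and $\delta=4^{-b}$, and set aside the first $b$ iterations. Consider a $\Theta$-piece with data $a,\rho$, and put $R=-\frac12\diag(\rho)$. On this piece the frames $(ae^{\tau R},e^{-\tau})$ are $\Theta$-close, and
\[
 M(ae^{\tau R},e^{-\tau})=e^{-\tau\wh R}M(a,1).
\]
Let $[\tau',\tau'']\subseteq[0,\infty)$ be a set of times in the piece that is $\delta$-quiet for this flow. Suppose $\tau_i\in[\tau',\tau'']$. By Lemma~\ref{lem:trial}, the trial succeeds for every positive integer $t\le\min\{\tau_i-\tau',\tau''-\tau_i\}$. These integers are at most $4^i$, so the bisection returns a value at least as large as each of them. Thus
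\begin{equation}\label{eq:step}
 \tau_{i+1}-\tau_i\ge\max\bigl\{1,\ \lfloor\min\{\tau_i-\tau',\ \tau''-\tau_i\}\rfloor\bigr\}.
\end{equation}
The distance from $\tau'$ grows geometrically until the midpoint is passed. After that, the distance to $\tau''$ shrinks geometrically. If $\tau''\le\ln(1/\eps)$, the interval therefore contains $O(\ell(\eps))$ iterates.

By Lemma~\ref{lem:quiet}(a), each piece is covered by $(2n\Theta)^c$ quiet intervals. This proves (ii).

The eigenvalues of $\wh R$ have the forms
\[
 -\tfrac12(\rho_j+\rho_k),\qquad\tfrac12(\rho_j+\rho_k)-1,\qquad0,\qquad-\tfrac12\rho_j .
\]
So Lemma~\ref{lem:quiet}(b) applies when $q\rho\in\mathbb Z^n$. Each of its exceptional intervals contains at most $(2nq)^cb$ iterates. This proves (iii). \qed

\subsection{Proof of Theorem \ref{th:cons}}

Let $G=G(\tau)$ be the lower triangular Cholesky factor of $X(e^{-\tau})$, and put $L_\tau=L_{G(\tau)}$. For a subspace $L'\subseteq\Sy$, let $H(L')$ be the lower triangular matrix with
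\[
 H(L')+H(L')\T=-\Pi_{L'}I .
\]
Differentiate the relations $X\in\PP$ and $e^{-\tau}X^{-1}\in\DD$. For $Y=G^{-1}\dot XG\mT$ they give $Y\in L_\tau$ and $I+Y\in L_\tau^\perp$. Hence
\begin{equation}\label{eq:ode}
 \dot G=G\,H(L_\tau).
\end{equation}

\paragraph{Part (a).} We first show that $(0,1]$ is a single $\Theta$-piece for some $\Theta$. The matrix $H(L_\tau)$ is bounded and semialgebraic in $\mu$, so it has a limit $H_\infty$ as $\mu\to0$. For each nonzero row vector $x$, the function $xG$ has a convergent Puiseux expansion. Write its leading term as $\mu^{o(x)}y(x)$, with $y(x)\ne0$. Comparing leading terms in~\eqref{eq:ode} gives $y(x)H_\infty=-o(x)y(x)$.

The sets $\{x:o(x)\ge r\}\cup\{0\}$ form a chain of subspaces. Choose a basis $x_1,\dots,x_n$ adapted to this chain. Vectors $y(x_j)$ of equal order are independent, by the choice of basis. Those of different orders belong to different eigenvalues of $H_\infty$. So all the $y(x_j)$ are independent.

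Let $a^{-1}$ have rows $x_j$, and put $\rho_j=2o(x_j)$. Then $\diag(\mu^{-\rho_j/2})\,a^{-1}G$ tends to an invertible matrix. So it and its inverse are bounded on $(0,1]$. By~\eqref{eq:mono}, $\rho\in[0,1]^n$. Thus $(0,1]$ is a $\Theta$-piece.

By Lemma~\ref{lem:quiet}(a), some half-line $[\tau',\infty)$ with $\tau'\ge0$ is $\delta$-quiet. For large $i$, \eqref{eq:step} gives $\tau_{i+1}\ge2\tau_i-\tau'-1$. This proves (a).

\paragraph{Part (b).} We need a uniform decay estimate for algebraic functions.

\begin{lemma}\label{lem:decay}
Let $\varphi:\R\to[-1,1]$ be analytic. Suppose $p(e^{-\tau},\varphi(\tau))=0$ for a nonzero polynomial $p$ of degree at most $D$. Then there is a set $\mathcal B\subset\R$ of at most $C_D$ points such that $|\varphi'(\tau)|\le C_De^{-T/D}$ whenever $\dist(\tau,\mathcal B)\ge T\ge2$. The constant $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
We may take $p(\mu,y)$ irreducible. Consider its discriminant and leading coefficient with respect to $y$, and the polynomials $p(\mu,\pm2)$. All four are nonzero. Let $\mathcal B$ consist of the numbers $-\ln|\mu|$, where $\mu$ runs over their nonzero complex roots.

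Over each component of $\R\setminus\mathcal B$, the function $\varphi$ extends holomorphically to the vertical strip. The extension has period $2\pi{\rm i}k$ for some $k\le D$, and it omits the values $\pm2$. Schottky's theorem says that a holomorphic function on the unit disc omitting $\pm2$ is bounded on the disc of radius $1/2$ in terms of a bound at the center. Apply it along vertical chains of discs starting on the real axis. This bounds $|\varphi|$, in terms of $D$ alone, at distance at least $1$ from the edges of the strip.

Write $\varphi=\sum_{j\in\mathbb Z}a_je^{j\tau/k}$. Cauchy's estimates give $|a_j|e^{j\tau/k}\le C_D'e^{-|j|(T-1)/k}$. Differentiating termwise proves the claim.
\end{proof}

In the rest of this part, $C$ denotes constants that depend only on $n$. Let $\mathcal G$ be the compact set of all subspaces of $\Sy$. For $L'\in\mathcal G$, let $M_{L'}$ be the subspace $M$ formed from the pair $(I+L',\,I+L'^\perp)$. It is a smooth function of $L'$. With $\Pi=\Pi_{M_{L'}}$ put
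\[
 \sigma(L')=\|(I-\Pi)\,\wh{H(L')}\,\Pi\|,\qquad\mathcal Z=\{L'\in\mathcal G:\sigma(L')=0\}.
\]
The function $\sigma$ is continuous and semialgebraic. The set $\mathcal Z$ is not empty, since it contains the zero subspace.

Let $L'\in\mathcal Z$ and $H=H(L')$. Then $e^{\tau\wh H}(I,I,1,0)\in M_{L'}$ for all $\tau$. So $e^{\tau H}$ is the Cholesky factor of the central path of that pair, and $\mu\mapsto\mu^{-H}$ is semialgebraic. The eigenvalues of $H$ are real because $H$ is triangular. Irrational powers and logarithms of $\mu$ are not semialgebraic, so $H$ is diagonalizable with rational eigenvalues. They lie in $[-\frac12,0]$ by~\eqref{eq:mono}.

Being continuous and rational, the eigenvalues are constant on each of the finitely many components of $\mathcal Z$. On a component, the spectral projectors are fixed polynomials in $H$, and so they are bounded. Hence for every $L'\in\mathcal Z$
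\begin{equation}\label{eq:diag}
 H(L')=vRv^{-1},\qquad R=-\tfrac12\diag(\rho),\quad\rho\in[0,1]^n,\quad\|v^{\pm1}\|\le C .
\end{equation}

Now take any input. We have $M(G(\tau),e^{-\tau})=M_{L_\tau}$. By~\eqref{eq:ode}, the projector onto this subspace moves with speed $\sqrt2\,\sigma(L_\tau)$. Its entries are analytic in $\tau$ and jointly semialgebraic in $\mu$ and the data. So they satisfy equations whose degree is bounded in terms of $n$.

Apply Lemma~\ref{lem:decay} to each entry. We obtain a set $\mathcal B$ of at most $C$ points, to which we add $0$ and $\ln(1/\eps)$. With $T=\dist(\tau,\mathcal B)$, it satisfies $\sigma(L_\tau)\le Ce^{-T/C}$. The \L ojasiewicz inequality~\cite{BCR} gives $\dist(L',\mathcal Z)\le C\sigma(L')^{1/C}$ on $\mathcal G$. So there is $L'\in\mathcal Z$ with $\dist(M_{L_\tau},M_{L'})\le Ce^{-T/C}$.

Take $v,R$ from~\eqref{eq:diag} and put $a=G(\tau)v$. The frame $(a,e^{-\tau})$ is $C$-close. The subspace $M(a,e^{-\tau})$ is within $Ce^{-T/C}$ of $\pi(v)^{-1}M_{L'}$, which is $\wh R$-invariant. By~\eqref{eq:transfer}, applying $e^{-s\wh R}$ increases this distance by a factor of at most $e^{|s|}$. So Lemma~\ref{lem:trial} applies, with $b$ depending only on $n$, to every $t\le T/C-C$.

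After the first $b$ iterations we therefore have
\[
 \tau_{i+1}-\tau_i\ge\max\{1,\ \dist(\tau_i,\mathcal B)/C\}.
\]
As in the proof of Theorem~\ref{th:main}, at most $C\ell(\eps)$ iterates lie between two consecutive points of $\mathcal B\cap[0,\ln(1/\eps)]$. This proves (b).

\paragraph{Part (c).} Let $(X,S)\in\mathcal N(\Gamma)$ and $\mu=\langle X,S\rangle/n$. Then $\langle X,S(\mu)\rangle+\langle X(\mu),S\rangle=2n\mu$. So $X\preceq2nX(\mu)$ and $S\preceq2nS(\mu)$. Since $X\succeq\mu S^{-1}/\Gamma$,
\begin{equation}\label{eq:wide}
 (2n\Gamma)^{-1}X(\mu)\preceq X\preceq2nX(\mu).
\end{equation}

The gap is affine along each segment. Consider a segment on which $\mu$ ranges over $[\mu',\mu'']$, and diagonalize its two primal endpoints simultaneously. On the segment $X=a\diag(x_j(\mu))a\T$, with each $x_j$ affine and positive. For $2\mu'\le\mu\le\mu''/2$, the number $x_j(\mu)$ is within a factor $2$ of
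\[
 \max\{x_j(\mu'),\ x_j(\mu'')\mu/\mu''\}.
\]
By~\eqref{eq:wide}, this range is covered by $n+1$ pieces with exponents in $\{0,1\}$ and $\Theta=4n\Gamma$. By~\eqref{eq:mono}, the intervals $[\mu',2\mu']$ and $[\mu''/2,\mu'']$ are such pieces too. Hence $P_{4n\Gamma,1}(\eps)\le(n+3)s$, and Theorem~\ref{th:main}(iii) applies. \qed

\subsection{Proof of Theorem \ref{th:feas}}

If $K$ is the semidefinite cone, let $J$ be the identity of $\Sy$. If $K$ is a product of Lorentz cones, let $J$ send $s$ to the block diagonal matrix with blocks
\[
 \begin{pmatrix}s_{j0}&\bar s_j\T\\ \bar s_j&s_{j0}I\end{pmatrix}.
\]
In both cases $s\in\inte K$ if and only if $Js\succ0$. By duality, $J^*$ maps the positive definite matrices onto $\inte K$. Let $e$ satisfy $Je=I$. Then $\chi:=\|e\|\,\|J^*I\|\le n^{3/2}$.

Put $L_0=\ker(AJ^*)$, so that $L_0^\perp=\operatorname{im}(JA\T)$. System (P) is solvable exactly when $L_0$ contains a positive definite matrix, and (D) exactly when $L_0^\perp$ does. Solutions are recovered by linear algebra.

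Let $Y=\Pi_{L_0^\perp}I$. If $\|Y\|<1$, then $I-Y\in L_0$ is positive definite and (P) is solved. Otherwise put
\begin{align*}
 \PP&=\{X'+\theta I:\ X'\in L_0,\ \theta\in\R,\ \tr(X'+\theta I)=n\},\\
 \DD&=\{S'+\eta I:\ S'\in L_0^\perp,\ \eta\in\R,\ \tr S'=1/10\}.
\end{align*}
These are translates of $L=(L_0+\R I)\cap I^\perp$ and of $L^\perp$. We have $I\in\PP$ and $I+Y/(10\|Y\|^2)\in\DD$. So $(I,1)$ is centered, by~\eqref{eq:d}.

For $X\in\PP$ and $S\in\DD$ the gap is $\theta/10+n\eta$. Take the pair~\eqref{eq:pair} of a centered frame. If $\theta\le0$, then $X'\succ0$ solves (P). If $\eta\le0$, then $S'\succ0$ solves (D). In the remaining case
\begin{equation}\label{eq:small}
 0<\theta\le10n\mu,\qquad0<\eta\le\mu .
\end{equation}

(a) Assume~\eqref{eq:small}. The point $x=J^*X\in\inte K$ satisfies $Ax=\theta AJ^*I$ and $\|x\|\ge n/\|e\|$. A rank-one perturbation of norm at most $\theta\chi\|A\|_2/n$ puts $x$ in the kernel, and so leaves (D) without a solution.

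Next write $S'=JA\T y$. From $\tr S'=1/10$ we get $\|y\|\ge1/(10\|J^*I\|\,\|A\|_2)$. A rank-one perturbation of norm at most $10\eta\chi\|A\|_2$ changes $A\T y$ to $A\T y+\eta e\in\inte K$, and so leaves (P) without a solution.

Together these give $1/C(A)\le10\chi\mu$. This is impossible when $\mu\le1/(20n^2C(A))$.

(b) Let $\theta^*$ and $\eta^*$ be the infima of $\theta$ and $\eta$ over the positive semidefinite points of $\PP$ and $\DD$. The gap is nonnegative and tends to zero along the central path, so $\theta^*/10+n\eta^*=0$. If (P) is solvable, then $\theta^*<0$. If (D) is solvable, then $\eta^*<0$ and $\theta^*>0$. On the other hand, \eqref{eq:small} implies $|\theta^*|\le10n\mu$.

The number $\theta^*$ is an endpoint of a set defined by an existential formula over the reals, with integer coefficients and size polynomial in $\mathcal L$. By quantifier elimination~\cite{BPR}, it is a root of a nonzero integer polynomial whose degree and bit size are $2^{\mathcal L^{O(1)}}$. So either $\theta^*=0$ or $|\theta^*|\ge2^{-2^{\mathcal L^{O(1)}}}$. For a large enough integer $c$, \eqref{eq:small} and $\mu\le2^{-2^{\mathcal L^c}}$ force $\theta^*=0$. Then neither system is solvable.

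This threshold is computed with $\mathcal L^c$ squarings. The operation counts now follow from Theorem~\ref{th:main}(ii). \qed

\section*{List of main symbols}

\begin{tabular}{ll}
$K$, $A$, $C(A)$, $\Pi_U$, $\dist$ & Section 1\\
$\PP$, $\DD$, $L$, $X(\mu)$, $d(g,\mu)$ & Section 2\\
$W$, $M(g,\mu)$, $\pi$, $\dot\pi$, $\wh B$ & Section 2\\
$\Pr(V_1,V_2)$ & \S2.1\\
$P_\Theta(\eps)$, $P_{\Theta,q}(\eps)$, $\ell(\eps)$, $\mathcal I(\eps)$, $\mathcal N(\Gamma)$ & \S3.1\\
$\tau$, $G(\tau)$, $L_\tau$, $H(L')$ & Section 4
\end{tabular}

\end{document}
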